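# Efficiency Bounds for Treatment Effects When the Propensity Score Is Known with Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

With a known propensity score, the average treatment effect can be estimated efficiently under weak smoothness conditions. With an unknown one, $\sqrt n$-consistent estimation can be impossible. The classical efficiency bound is the same in both cases. This paper derives the exact local minimax variance in between, when the analyst has a noisy measurement of each unit's propensity score, such as a few simulated assignments. Outcomes are bounded, the propensity score and the outcome regressions have Hölder smoothness $\alpha$ and $\beta$ in $d$ covariates, and the covariate density is bounded above and below but need not be smooth. Under regularity and rank conditions, and apart from boundary cases, the smallest attainable variance is a step function of smoothness. It equals the classical bound plus a weighted Bhattacharyya bound, whose order is the number of positive integers $l$ with $\beta+l\alpha<d/2$. If simulated assignments can be allocated sequentially under a fixed average budget, the steps collapse into a single one, which we also compute. An exactly unbiased estimator attains this variance without any smoothness conditions.

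JEL Classification: C13, C14, C21

Keywords: *Treatment effects, semiparametric efficiency, simulated propensity score, higher-order orthogonality.*

## 1. INTRODUCTION

Classical semiparametric theory assigns no value to information about the propensity score when the target is the average treatment effect: the efficiency bound does not depend on whether the score is known (Hahn, 1998). Rothe (2020) argues that this conclusion is misleading. He shows that with a known score, an estimator based on the efficient influence function is insensitive to the bias of the covariate adjustment to all orders. It therefore reaches the bound without the high-order smoothness conditions that are otherwise needed with many covariates.

That argument measures the value of knowledge in regularity conditions, and it applies only if knowledge is exact. In many settings it is not. Treatment may be assigned by a randomized algorithm that can be run but whose probabilities cannot be calculated, so that they are approximated by simulation (e.g. Fattorini, 2006; Abdulkadiroğlu et al., 2017; Aronow and Samii, 2017). Probabilities may also be recorded or released with noise. One would like to know what such information is worth in terms of variance.

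In this paper we answer this question exactly, for independent units with bounded outcomes. The propensity score and the outcome regressions are Hölder smooth of orders $\alpha$ and $\beta$ on $[0,1]^d$. The covariate density is bounded above and below, but is not assumed to be smooth. Conditional outcome distributions are nondegenerate and continuous in the covariates.

Our first result concerns an analyst who sees one signal about each unit's propensity score, drawn from a known regular family. Let $j$ be the number of positive integers $l$ with $\beta+l\alpha<d/2$. Under a rank condition, and unless $\beta+(j+1)\alpha=d/2$, the local minimax variance is the classical bound plus a weighted average of the $j$th Bhattacharyya bound for estimating the inverse propensity score from the signal. Suppose, for example, that the score equals $1/2$ without the analyst knowing this, that effects are constant and errors homoskedastic, and that the assignment is simulated three times per unit. As smoothness decreases, the smallest attainable variance is successively
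$$1,\qquad 4/3,\qquad 5/3,\qquad 8/3,\qquad \infty$$
times the classical bound. In the three middle regimes $\sqrt n$-consistent estimation is possible, and the propensity score and the outcome regressions can be learned at polynomial rates. The classical bound is nevertheless unattainable.

Our second result concerns an analyst who may simulate $B$ assignments per unit on average, and may allocate them in any sequential, data-dependent way. The local minimax variance is then the classical bound if $\alpha+\beta>d/2$, and an explicit larger quantity $V(B)$ whenever $\alpha+\beta<d/2$. The variance $V(B)$ is attained, without any smoothness, by an exactly unbiased version of the estimator in Rothe (2020). Exact knowledge of the propensity score is thus not needed for the robustness of that estimator. What it buys is the reduction in variance from $V(B)$ to the classical bound.

It is known that information bounds can be unattainable (Ritov and Bickel, 1990; Robins and Ritov, 1997), and that $\alpha+\beta=d/2$ is the threshold for $\sqrt n$-consistency when there is no signal (Robins et al., 2008, 2009). It is also known that moment conditions with higher-order orthogonality tolerate slowly converging nuisance estimates (Waterman and Lindsay, 1996; Mackey et al., 2018; Bonhomme et al., 2024; Jin et al., 2025). Our contribution is to determine which order of orthogonality is necessary, and to show that no estimator can avoid the exact increase in variance that comes with it. We are not aware of an earlier efficiency bound that passes through several finite steps as smoothness varies, or of one that covers sequential simulation.

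Section 2 describes the setup. Section 3 treats general signals, and Section 4 works out two examples. Section 5 considers sequential simulation, Section 6 evaluates the bounds numerically, and Section 7 concludes. Proofs are in the Appendix.

## 2. SETUP

2.1. **Model.** The data contain an i.i.d. sample $\{(Y_i,T_i,X_i)\}_{i=1}^n$ from a distribution $P$. The covariates take values in $\mathcal X=[0,1]^d$, the treatment is binary, and $Y=Y(T)$ for potential outcomes $Y(0),Y(1)\in[-1,1]$ that are independent of $T$ given $X$. The target is $\tau=\tau_P=\mathbb E(Y(1)-Y(0))$. The propensity score $\pi(x)=P(T=1|X=x)$ is unknown, and takes values in $[\epsilon,1-\epsilon]$ for a known $\epsilon>0$.

For any probability $p$ we write $p_1=p$ and $p_0=1-p$. We put $v=\pi_0\pi_1$ and $W=(T-\pi(X))/v(X)$, and denote the mean and variance of $Y$ given $T=t$ and $X=x$ by $\mu_t(x)$ and $\sigma_t^2(x)$. The argument $X$ is often omitted.

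For a pair $c=(c_0,c_1)$ of bounded functions on $\mathcal X$, let
$$\psi(c)=c_1-c_0+W(Y-c_T),\qquad \Delta_c=\pi_0(c_1-\mu_1)+\pi_1(c_0-\mu_0).$$
Then $\psi(c)=\psi(\mu)-W\Delta_c$ has mean $\tau$ for every $c$. This is the robustness property used by Rothe (2020). Its variance is $V_{\rm eff}+\mathbb E(\Delta_c^2/v)$, where
$$V_{\rm eff}={\rm Var}(\psi(\mu))={\rm Var}(\mu_1-\mu_0)+\sum_{t=0}^1\mathbb E(\sigma_t^2/\pi_t)$$
is the bound of Hahn (1998).

2.2. **Attainable Efficiency Bounds.** Fix $\alpha,\beta>0$, and let $\|\cdot\|_\alpha$ be the usual Hölder norm on $\mathcal X$.

**Assumption 1.** *(i) $X$ has a Lebesgue density that is bounded away from zero and infinity; (ii) $\|\pi\|_\alpha$, $\|\mu_0\|_\beta$ and $\|\mu_1\|_\beta$ are finite, and $\epsilon<\pi(x)<1-\epsilon$ for all $x$; (iii) for $t=0,1$, the distribution of $Y$ given $T=t$ and $X=x$ is weakly continuous in $x$, and $\sigma_t^2(x)>0$ for all $x$.*

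Let $\mathcal P$ be the set of distributions that satisfy this assumption, with the (possibly infinite) distance
$$D(P,P')=\|\log(dP'/dP)\|_\infty+\|\pi'-\pi\|_\alpha+\sum_t\|\mu_t'-\mu_t\|_\beta .$$
Let $\mathcal N_\delta\subset\mathcal P$ be the closed ball of radius $\delta$ around $P$, and put
$$\mathcal R_n(\hat\tau,\delta)=\sup_{P'\in\mathcal N_\delta}n\,\mathbb E_{P'}(\hat\tau-\tau_{P'})^2 .$$
We call $V$ a *lower bound at $P$* if $\liminf_n\mathcal R_n(\hat\tau,\delta)\ge V$ for every $\delta>0$ and every sequence of estimators. These estimators may be biased or irregular, and may depend on $P$. We call $V$ the *attainable bound at $P$* if, in addition, $\lim_{\delta\to0}\limsup_n\mathcal R_n(\hat\tau,\delta)=V$ for some sequence of estimators.

2.3. **Some Existing Results.** Without further information about $\pi$, the bound $V_{\rm eff}$ can be reached if $\alpha+\beta>d/2$ (Robins et al., 2008), even when the covariate density is not smooth (Liu et al., 2017). If $\alpha+\beta<d/2$, the minimax rate is slower than $n^{-1/2}$ (Robins et al., 2009). With a known score, $V_{\rm eff}$ can be reached by sample splitting whenever $\mu$ can be learned at some rate. Robins and Ritov (1997) and Mou et al. (2022) show that larger lower bounds apply if it cannot. That mechanism plays no role here, since $\mu$ can be learned uniformly over $\mathcal N_\delta$.

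## 3. THEORETICAL RESULTS

In this section, the analyst also observes a signal $S_i$ for each unit, and the vectors $(Y_i,T_i,X_i,S_i)$ are i.i.d.

3.1. **Regularity Conditions.**

**Assumption 2.** *Given $(Y(0),Y(1),T,X)$, the signal has density $q_{\pi(X)}$ with respect to a fixed measure. The family $q_p(s)$ is known, positive, and infinitely differentiable in $p\in[\epsilon,1-\epsilon]$. For each $l\ge0$, the envelope $\sup_{p,p'}|\partial_p^lq_p(S)|/q_{p'}(S)$ has finite moments of all orders under $q_{1/2}$.*

The assumption covers binomial and Gaussian signals, any finitely supported signal with smooth positive probabilities, and the absence of a signal. Under it, the scores for $\pi$ are functions of $(T,S,X)$ with mean zero given $X$, and hence orthogonal to $\psi(\mu)-\tau$. The classical bound is therefore $V_{\rm eff}$ for every signal.

3.2. **The Efficiency Bound.** Define
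$$j=\#\{l\in\{1,2,\dots\}:\ \beta+l\alpha<d/2\}.$$
Let $\ell_l(s;p)=\partial_p^lq_p(s)/q_p(s)$ and $\ell=(\ell_1,\dots,\ell_j)^\top$. Let $M_j(p)=\mathbb E_p(\ell\ell^\top)$, where $\mathbb E_p$ integrates $S$ against $q_p$. Let $w_t(p)$ be the vector of the first $j$ derivatives of the map $p\mapsto1/p_t$. If $M_j(p)$ is nonsingular, put
$$R_{t,j}(p)=w_t(p)^\top M_j(p)^{-1}w_t(p),\qquad \omega_t(s;p)=\frac1{p_t}+w_t(p)^\top M_j(p)^{-1}\ell(s;p).$$
For $j=0$ we set $R_{t,0}=0$ and $\omega_t=1/p_t$.

The quantity $R_{t,j}$ is the bound of Bhattacharyya (1946), of order $j$, for unbiased estimation of $1/p_t$ from $S$. Under $q_p$, the weight $\omega_t(S;p)$ has mean $1/p_t$ and variance $R_{t,j}(p)$. Moreover $\mathbb E_p(\omega_t\ell)=w_t(p)$, so Taylor's theorem gives
$$\big|p_t'\,\mathbb E_{p'}(\omega_t(S;p))-1\big|\le C|p'-p|^{j+1}\quad\text{for all }p,p'\in[\epsilon,1-\epsilon].\tag{3.1}$$
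Using this weight in place of the inverse propensity score yields
$$\chi=\mu_1-\mu_0+(2T-1)\,\omega_T(S;\pi(X))\,(Y-\mu_T),$$
which has mean $\tau$ and variance
$$V_j=V_{\rm eff}+\sum_{t=0}^1\mathbb E\big(\pi_t\,\sigma_t^2\,R_{t,j}(\pi)\big).$$

**Theorem 1.** *Suppose that Assumptions 1–2 hold and, if $j\ge1$, that $M_j(p)$ is nonsingular for all $p\in[\epsilon,1-\epsilon]$.*

*(i) $V_j$ is a lower bound at $P$.*

*(ii) If $\beta+(j+1)\alpha\neq d/2$, then $V_j$ is the attainable bound at $P$. Specifically, there is an estimator, depending only on $(\alpha,\beta,d,\epsilon)$ and the family $q_p$, such that*
$$\sqrt n(\hat\tau-\tau)-\frac1{\sqrt n}\sum_{i=1}^n(\chi_i-\tau)\to0$$
*in mean square, uniformly over a sufficiently small ball around $P$.*

The sequence $V_j$ is nondecreasing, and $V_j>V_{\rm eff}$ for $j\ge1$. Thus no signal covered by the theorem, however precise, makes the classical bound attainable when $\alpha+\beta<d/2$.

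To see where the thresholds come from, note that neighboring units are about $n^{-1/d}$ apart. Below this scale, $\pi$ and $\mu$ can fluctuate by about $n^{-\alpha/d}$ and $n^{-\beta/d}$, and other units reveal almost nothing about these fluctuations. A weight whose expectation responds incorrectly to the $l$th power of the fluctuation in $\pi$ can then cause a bias of order $n^{-(\beta+l\alpha)/d}$. For $l\le j$ this exceeds $n^{-1/2}$, so the error must be removed with the unit's own signal. The Bhattacharyya bound is the smallest variance at which this can be done.

The estimator in part (ii) averages an empirical analogue of $\chi$. It uses undersmoothed fits from separate subsamples, as in Newey and Robins (2018) and McClean et al. (2024). The bias that arises because $\omega_t$ is nonlinear in $p$ is removed by a Taylor expansion with independent factors, as in Koltchinskii and Li (2023).

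## 4. TWO EXAMPLES

4.1. **A Fixed Number of Simulations.** We call an independent run of the assignment mechanism at covariate value $x$ a *replay*. It returns a Bernoulli$(\pi(x))$ draw, and no outcome.

**Corollary 1.** *Suppose that Assumption 1 holds, and that $S_i$ consists of $K\ge0$ replays at $X_i$. If $j\le K$, then Theorem 1 holds with*
$$V_j={\rm Var}(\mu_1-\mu_0)+\sum_{t=0}^1\mathbb E\left(\frac{\sigma_t^2}{\pi_t}\sum_{l=0}^j\binom Kl^{-1}\Big(\frac{1-\pi_t}{\pi_t}\Big)^l\right).$$
*If $j>K$, then $\mathcal R_n(\hat\tau,\delta)\to\infty$ for every $\delta>0$ and every sequence of estimators.*

The threshold for $\sqrt n$-consistency is thus $\beta+(K+1)\alpha=d/2$. For $K=0$ this is the threshold of Robins et al. (2009), and each replay adds $\alpha$ to the effective smoothness.

4.2. **Gaussian Measurement Error.**

**Corollary 2.** *Suppose that Assumption 1 holds, and that $S$ equals $\pi(X)$ plus independent $N(0,\varsigma^2)$ noise with known $\varsigma>0$. Then Theorem 1 holds for all $\alpha,\beta>0$, with*
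$$V_j={\rm Var}(\mu_1-\mu_0)+\sum_{t=0}^1\mathbb E\left(\frac{\sigma_t^2}{\pi_t}\sum_{l=0}^jl!\,\Big(\frac{\varsigma}{\pi_t}\Big)^{2l}\right).$$

Here there are infinitely many finite steps, and $V_j\to\infty$ as $j\to\infty$ for every $\varsigma>0$. With enough covariates, an arbitrarily small amount of Gaussian noise makes the attainable variance an arbitrarily large multiple of what exact knowledge would deliver.

## 5. SEQUENTIAL SIMULATION

5.1. **Model.** We now drop the signal and let the analyst choose the replays. After seeing the sample, she repeatedly selects any $x\in\mathcal X$ and receives an independent Bernoulli$(\pi(x))$ draw. Her choices, including when to stop, may be randomized and may depend on everything observed so far. Let $N$ be the total number of replays. A procedure *has budget $B\in(0,\infty)$* on a set of distributions if $\mathbb E(N)/n\le B+o(1)$ uniformly on that set. The definitions of Section 2.2 now refer to procedures with budget $B$ on $\mathcal N_\delta$.

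Put $o_t=\sqrt{(1-\pi_t)/\pi_t}$, and define
$$\Lambda(c)=\sum_{t=0}^1\mathbb E\big(o_t\,|Y(t)-c_t|\big),\qquad V(B)=\inf_c\left\{{\rm Var}(\psi(c))+\frac{\Lambda(c)^2}B\right\},$$
where the infimum is over pairs of bounded measurable functions.

5.2. **Estimation without Smoothness.** Take an adjustment $c$, a guess $p(x)$ of the propensity score, and a positive function $\kappa(t,x,y)$. For each unit, draw a Poisson variable $U$ with mean $\kappa=\kappa(T,X,Y)$. Replay the assignment at $X$ until the observed treatment has occurred $U$ times, and let $G$ be the number of replays used. Put
$$\omega=\frac1{p_T}+\frac{G-U/p_T}{\kappa},\qquad\tilde\psi=c_1-c_0+(2T-1)\,\omega\,(Y-c_T).\tag{5.1}$$
Then $\mathbb E(\omega|Y,T,X)=1/\pi_T$, so $\tilde\psi$ has mean $\tau$ whatever $(c,p,\kappa)$ is.

Unbiased inversion by waiting times goes back to Haldane (1945). Its efficiency was established by DeGroot (1959), and Neu and Bartók (2016) use it for importance weighting. The idea that conditionally unbiased weights can replace exact ones also appears in McCaffrey et al. (2013). Our estimator averages (5.1), with $(c,p,\kappa)$ selected on a small pilot sample.

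**Theorem 2.** *Consider all distributions of Section 2.1, with an arbitrary covariate distribution and merely measurable $\pi$ and $\mu$. For each $B$ there is a procedure with budget $B$ on this set such that (i) $\hat\tau$ is exactly unbiased; (ii) $\limsup_n n{\rm Var}(\hat\tau)\le V(B)$ at every $P$; and (iii) the Wald interval based on the sample variance of the $\tilde\psi_i$ has asymptotically exact coverage, uniformly over any set on which $V_{\rm eff}$ is bounded away from zero.*

5.3. **The Efficiency Bound.** The next result shows that below the threshold $\alpha+\beta=d/2$ nothing is gained by exploiting smoothness, accepting bias, or allocating replays differently.

**Theorem 3.** *Suppose that Assumption 1 holds. Among procedures with budget $B$, the attainable bound at $P$ is $V(B)$ if $\alpha+\beta<d/2$, and $V_{\rm eff}$ if $\alpha+\beta>d/2$.*

Let ${\rm med}$ be a pair of conditional medians of the potential outcomes. Since it minimizes $\Lambda$,
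$$V_{\rm eff}+\Lambda({\rm med})^2/B\ \le\ V(B)\ \le\ V_{\rm eff}+\Lambda(\mu)^2/B,$$
and $\Lambda({\rm med})>0$ under Assumption 1. With symmetric errors the two sides agree. The term of order $1/B$ resembles the variance inflation of simulated moment estimators (McFadden, 1989), but here it is a bound for all procedures.

If conditional means are not medians, the best covariate adjustment is no longer $\mu$. Moving $c$ from $\mu$ towards ${\rm med}$ lowers $\Lambda(c)$ to first order, and raises ${\rm Var}(\psi(c))$ only to second order.

5.4. **Pointwise Asymptotics.** The results of Rothe (2020) hold at each fixed distribution. Our lower bounds also restrict what can be achieved in that sense.

**Corollary 3.** *Fix any sequence of estimators in the setting of Theorem 1, and put $V(P)=V_j$. Alternatively, suppose that $\alpha+\beta<d/2$, fix any sequential procedure with $\limsup_n\mathbb E_P(N)/n\le B$ at each $P\in\mathcal P$, and put $V(P)=V(B)$. In both cases, the set of $P\in\mathcal P$ with*
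$$\limsup_n n\,\mathbb E_P(\hat\tau-\tau_P)^2<V(P)$$
*is a countable union of nowhere dense sets, and contains no ball.*

## 6. NUMERICAL ILLUSTRATION

Table 1 evaluates the formulas at a distribution with $\pi\equiv1/2$, a constant treatment effect, and homoskedastic uniform errors. We take $\alpha=\beta=2$, so that the steps occur at $d=8,12,16,\dots$

**Table 1: Attainable bound relative to $V_{\rm eff}$**

| Information about $\pi$ | $d\le7$ | $d=9$–$11$ | $d=13$–$15$ | $d=17$–$19$ | $d=21$–$23$ |
|---|---|---|---|---|---|
| None | 1 | $\infty$ | $\infty$ | $\infty$ | $\infty$ |
| $K=1$ replay | 1 | 2.00 | $\infty$ | $\infty$ | $\infty$ |
| $K=3$ replays | 1 | 1.33 | 1.67 | 2.67 | $\infty$ |
| Gaussian, $\varsigma=1/4$ | 1 | 1.25 | 1.38 | 1.47 | 1.56 |
| Sequential, $B=1$ | 1 | 1.75 | 1.75 | 1.75 | 1.75 |
| Sequential, $B=3$ | 1 | 1.25 | 1.25 | 1.25 | 1.25 |
| Exact knowledge | 1 | 1 | 1 | 1 | 1 |

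Classical theory would put a one in every cell. It describes the first column correctly, where information about the propensity score has no first-order value. In the other columns, both the amount of information and the way it is collected matter.

## 7. CONCLUSIONS

In the Hölder models studied here, information about the propensity score has a first-order value when $\alpha+\beta<d/2$, and this value can be computed exactly. With a fixed signal, the attainable variance rises in steps as smoothness falls. With sequential simulation there is one step, and paying for it delivers exact unbiasedness without smoothness conditions.

We have not determined the attainable bound at the thresholds themselves. Our lower bounds use covariate densities that are not smooth, so they do not cover models in which this density is known or smooth. Finally, our estimators are constructed to establish attainability, and we have not studied their finite-sample performance.

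## A. PROOFS

Throughout, $C$ denotes constants that do not depend on $n$.

A.1. **A Lower Bound Lemma.** Let
$$L(u)=(1+uW)\,q_{\pi(X)+u}(S)/q_{\pi(X)}(S)$$
be the likelihood ratio of $(T,S)$ given $X$ when $\pi(X)$ is shifted by $u$. Its Taylor coefficients at zero are $L_0=1$ and $L_l=\ell_l/l!+W\ell_{l-1}/(l-1)!$, where $\ell_0=1$ and $\ell_l$ is evaluated at $(S;\pi(X))$. Without a signal, $L_1=W$.

**Lemma 1.** *Suppose that Assumption 1 holds, and let $j\ge1$ be any integer with $\beta+j\alpha<d/2$. Let $a_0(x)$, $a_1(x)$ and $b_0(t,x,y),\dots,b_j(t,x,y)$ be continuous functions with $\mathbb E(b_l|T,X)=0$. Put*
$$\Gamma=a_0+a_1L_1+\sum_{l=0}^jb_lL_l,\qquad\dot\tau=\mathbb E\big((a_0+b_0)(\psi(\mu)-\tau)\big),$$
*and suppose that $\dot\tau>0$.*

*(i) Under Assumption 2, $\dot\tau^2/\mathbb E(\Gamma^2)\in(0,\infty]$ is a lower bound at $P$.*

*(ii) In the sequential model, if $j=1$ and $\max\{|a_1|,|a_1+b_1|\}\le\lambda\sqrt v$ everywhere for a constant $\lambda$, then $\dot\tau^2/(\mathbb E(\Gamma^2)+B\lambda^2)$ is a lower bound at $P$.*

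The proof uses random bumps, as in Robins et al. (2009), and moment matching for Poisson cell counts, as in Wu and Yang (2016) and Zeng et al. (2024). We tilt the joint distribution of the bumps so that, apart from a negligible event, only cubes containing exactly one unit are informative. This stops a sequential procedure from gaining by concentrating its replays on clusters of units.

*Proof. Step 1: Distributions.* Fix $\delta>0$ and $0<\eta<\min\{1,\delta\}/3$. Choose $\gamma>0$ with $(1+\gamma)(\beta+j\alpha)<d/2$, and an integer $J>1/\gamma$. Partition $\mathcal X$ into $k=\lceil n^{(1+\gamma)/d}\rceil^d$ cubes $I_\nu$ with side $h$ and centers $x_\nu$. Put $\rho=h^\alpha/\log n$ and $r=h^\beta/\log n$, so that $\sqrt n\,r\rho^j\to\infty$.

Take a smooth function with values in $[0,1]$ that has compact support in the interior of the unit cube, and equals one outside a set of volume $\eta$. Let $\phi$ be the function on $\mathcal X$ that equals a rescaled copy of it on each $I_\nu$.

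Let $m_{l,t}(x)=\mathbb E(b_lY|T=t,X=x)$, which is continuous by Assumption 1(iii). For $x\in I_\nu$ put
$$\tilde b_l(t,x,y)=b_l(t,x,y)+\big(m_{l,t}(x_\nu)-m_{l,t}(x)\big)\frac{y-\mu_t(x)}{\sigma_t^2(x)}.$$
Then $\tilde b_l-b_l\to0$ uniformly. Given $T=t$ and $X=x\in I_\nu$, the variable $\tilde b_l$ has mean zero, and its covariance with $Y$ is the constant $m_{l,t}(x_\nu)$.

Attach the following variables to each cube. Under the *reference prior* they are all independent.

- $z_\nu$ is uniform on $J+1$ equally spaced points from $1-\eta$ to $1+\eta$.
- $\zeta_\nu$ is uniform on $j+1$ equally spaced points from $-1$ to $1$.
- $\xi_{\nu0},\dots,\xi_{\nu j}$ are uniform signs.

They define a distribution $P'$ as follows. On $I_\nu$, the covariate density is multiplied by $z_\nu/\bar z$, where $\bar z=\sum_\nu z_\nu P(X\in I_\nu)$. The propensity score is $\pi+\rho\phi\zeta_\nu$. The conditional distribution of $Y$ has density $1+r\phi\sum_l\xi_{\nu l}\tilde b_l$ relative to the one under $P$.

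On $I_\nu$ we then have $\mu_t'-\mu_t=r\phi\sum_l\xi_{\nu l}m_{l,t}(x_\nu)$. The Hölder norms in $D(P,P')$ are therefore $O(1/\log n)$, and $|\log(dP'/dP)|\le3\eta+o(1)$. Since $\phi$ vanishes near the cube boundaries, Assumption 1(iii) is preserved. Hence every such $P'$ lies in $\mathcal N_\delta$ for large $n$.

*Step 2: Poisson sampling.* Put $n'=(1+3\eta)n$, and draw a Poisson$(n'\bar z)$ number of units from $P'$. Given the latent variables, the data in different cubes are independent. The number $n_\nu$ of units in $I_\nu$ is Poisson with mean $\bar n_\nu z_\nu$, where $\bar n_\nu=n'P(X\in I_\nu)\le Cn^{-\gamma}$.

As $n'\bar z\ge(1+\eta)n$, at least $n$ units are drawn except with exponentially small probability. Given any procedure, apply it to $n$ randomly selected units and truncate the estimate to $[-2,2]$. Report zero if there are too few units. This raises the mean squared error by $o(1/n)$ at most, and does not raise the expected number of replays. It thus suffices to bound the risk under Poisson sampling.

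*Step 3: Priors.* In Steps 3–6, $\mathbb E_0$ refers to the reference prior and the data it generates. Choose $Q_\nu=Q_\nu(z_\nu)$ such that
$$\mathbb E_0(Q_\nu|n_\nu=i)=\mathbf 1\{i=1\},\qquad i=0,\dots,J.\tag{A.1}$$
These conditions read $\mathbb E_0(Q_\nu e^{-\bar n_\nu z_\nu}z_\nu^i)=\mathbf 1\{i=1\}\,\mathbb E_0(z_\nu e^{-\bar n_\nu z_\nu})$. They form a Vandermonde system for the values of $Q_\nu e^{-\bar n_\nu z_\nu}$, with a fixed matrix. A solution therefore exists and is bounded uniformly in $n$ and $\nu$. The equations for $i=0,1$ give $\mathbb E_0(Q_\nu)=o(1)$ and $\mathbb E_0(z_\nu Q_\nu)=1+o(1)$.

For $l\le j$, let $\Phi_l$ be the polynomial of degree $l$ with $\mathbb E_0(\Phi_l(\zeta_\nu)\zeta_\nu^i)=\mathbf 1\{i=l\}$ for $0\le i\le l$. Put
$$H_\nu=a_0(x_\nu)+a_1(x_\nu)\frac{\Phi_1(\zeta_\nu)}\rho+\sum_{l=0}^j\frac{\xi_{\nu l}}r\,\frac{\Phi_l(\zeta_\nu)}{\rho^l}.$$
Then $|Q_\nu H_\nu|\le C/(r\rho^j)=o(\sqrt n)$. Fix $A>0$. For $|\theta|\le A/\sqrt n$, consider the prior with density
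$$\prod_\nu\frac{1+\theta Q_\nu H_\nu}{1+\theta\,\mathbb E_0(Q_\nu H_\nu)}$$
relative to the reference prior, and write $\mathbb E_\theta$ for the corresponding expectation. Each factor is $1+o(1)$, uniformly.

*Step 4: The parameter.* We have $\tau_{P'}-\tau=\bar z^{-1}\sum_\nu z_\nu\Theta_\nu$, where
$$\Theta_\nu=\int_{I_\nu}(\mu_1'-\mu_0'-\tau)\,dP_X=O(1/k).$$
The variable $\Theta_\nu$ depends only on the signs $\xi_{\nu l}$, and $\mathbb E_0\Phi_l(\zeta_\nu)=\mathbf 1\{l=0\}$. Hence
$$\mathbb E_0(\Theta_\nu H_\nu)=\int_{I_\nu}\Big(a_0(x_\nu)(\mu_1-\mu_0-\tau)+\phi\cdot(m_{0,1}-m_{0,0})(x_\nu)\Big)dP_X .$$
Let $\dot\tau_n$ be the sum of these terms over $\nu$. Since $\dot\tau=\mathbb E(a_0(\mu_1-\mu_0-\tau)+m_{0,1}-m_{0,0})$, we have $|\dot\tau_n-\dot\tau|\le C_0\eta+o(1)$. Here and below, $C_0$ does not depend on $\eta$ or $A$.

Next, $\sum_\nu\mathbb E_0(z_\nu\Theta_\nu)=0$, so
$$\mathbb E_\theta\sum_\nu z_\nu\Theta_\nu=\theta\sum_\nu\frac{\mathbb E_0(z_\nu Q_\nu)\mathbb E_0(\Theta_\nu H_\nu)-\mathbb E_0(\Theta_\nu)\mathbb E_0(Q_\nu)a_0(x_\nu)}{1+\theta\,\mathbb E_0(Q_\nu H_\nu)}=\theta(\dot\tau_n+o(1)).$$
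By independence, $\sum_\nu z_\nu\Theta_\nu$ and $\bar z$ have variances $O(1/k)=o(1/n)$. Also $\mathbb E_\theta\bar z\to1$. Uniformly in $\theta$, it follows that
$$\mathbb E_\theta(\tau_{P'}-\tau-\theta\dot\tau_n)^2=o(1/n).\tag{A.2}$$

*Step 5: Information in the sample.* The likelihood factorizes over cubes. Within a cube, the count depends only on $z_\nu$; the treatments, signals and replays depend only on $\zeta_\nu$; and the outcomes depend only on the signs. The analyst's choices contribute factors that are free of the latent variables. Under the reference prior, all these blocks of latent variables thus remain independent given the data at any stage.

The density of the data under $\theta$, relative to $\theta=0$, is consequently proportional to $\prod_\nu(1+\theta g_\nu)$, where
$$g_\nu=\mathbb E_0(Q_\nu|n_\nu)\,\mathbb E_0(H_\nu|\text{data}).$$
The Fisher information is
$$\mathcal I(\theta)={\rm Var}_\theta\Big(\sum_\nu\frac{g_\nu}{1+\theta g_\nu}\Big).$$

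By (A.1), $g_\nu=0$ unless $n_\nu=1$ or $n_\nu>J$. The expected number of cubes with $n_\nu>J$ is at most $Cn^{1-\gamma J}=o(1)$, and $g_\nu^2=o(n)$. Such cubes contribute $o(n)$ to $\sum_\nu\mathbb E_0(g_\nu^2)$.

Consider a cube with one unit, before any sequential replays. There $\mathbb E_0(\xi_{\nu l}|\text{data})=r\phi\tilde b_l$. By Taylor's theorem and the definition of $\Phi_l$,
$$\mathbb E_0(\Phi_l(\zeta_\nu)|\text{data})=\frac{\mathbb E_\zeta\big(\Phi_l(\zeta)L(\rho\phi\zeta)\big)}{\mathbb E_\zeta L(\rho\phi\zeta)}=(\rho\phi)^lL_l+O(\rho^{l+1}F).$$
Here $\mathbb E_\zeta$ averages over $\zeta$ only, and $F$ is a polynomial in the envelopes of Assumption 2, so it has moments of all orders. The unit's data have density $1+O(\rho F)$ relative to their distribution under $P$ given $X\in I_\nu$. Therefore
$$g_\nu=a_0+a_1\phi L_1+\sum_l\phi^{l+1}b_lL_l+o(1)$$
in mean square, uniformly in $\nu$. The leading term equals $\Gamma$ where $\phi=1$.

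At this stage the cubes are independent under $\theta$, the data of each have density $1+o(1)$ relative to $\theta=0$, and $n_\nu=1$ has reference probability at most $\bar n_\nu$. The information in the sample is thus at most
$$n'\big(\mathbb E(\Gamma^2)+C_0\eta+o(1)\big).\tag{A.3}$$

*Step 6: Information in sequential replays.* This step is needed only for part (ii). We have
$$\frac{g_\nu}{1+\theta g_\nu}=\mathbb E_\theta\Big(\frac{Q_\nu H_\nu}{1+\theta Q_\nu H_\nu}\,\Big|\,\text{data}\Big).$$
Each term of the score is therefore a bounded martingale along the sequence of replays, and a replay changes only the term of its own cube. Hence $\mathcal I(\theta)$ is at most (A.3) plus the expected sum of the conditional variances of the increments. Cubes with $n_\nu>J$ contribute $o(n)$ in total, because their expected number is $o(1)$ and each martingale is bounded by $o(\sqrt n)$. Other cubes with $n_\nu\ne1$ contribute nothing.

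Since $j=1$, the variable $\zeta_\nu$ is a sign and $\Phi_1(\zeta)=\zeta$. Let $\hat\zeta$ be its current posterior mean under the reference prior. In a cube with one unit,
$$g_\nu=a_0(x_\nu)+\phi\tilde b_0+\big(a_1(x_\nu)+\phi\tilde b_1\big)\hat\zeta/\rho ,$$
where $\phi$ and $\tilde b_l$ are evaluated at that unit. Up to $o(1)$, the coefficient of $\hat\zeta/\rho$ is a convex combination of $a_1$ and $a_1+b_1$. Its square is thus at most $\lambda^2v(x_\nu)+o(1)$.

A replay at $x\in I_\nu$ has conditional mean $\bar\pi=\pi(x)+\rho\phi(x)\hat\zeta$, and conditional covariance $\rho\phi(x)(1-\hat\zeta^2)$ with $\zeta_\nu$. Because the replay is binary, the increment of $\hat\zeta$ has conditional variance
$$\frac{\rho^2\phi(x)^2(1-\hat\zeta^2)^2}{\bar\pi(1-\bar\pi)}\le\frac{\rho^2(1+o(1))}{v(x_\nu)}.$$
The increment of $g_\nu$ therefore has conditional second moment at most $\lambda^2+o(1)$ under $\theta=0$. Passing to $g_\nu/(1+\theta g_\nu)$, and to the replay's conditional distribution under $\theta$, changes this by factors $1+o(1)$. These bounds are uniform over histories. By the budget constraint, the replays add at most $n(B\lambda^2+o(1))$ to (A.3).

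*Step 7: Conclusion.* The van Trees inequality (Gill and Levit, 1995) states that, for a smooth family and a smooth prior density that vanishes at the ends of its support, the Bayes risk for estimating $\theta$ is at least the inverse of the sum of the average Fisher information and the prior's information. Our likelihood ratio is positive and smooth in $\theta$, with bounded derivative for each $n$. A squared cosine prior on $[-A/\sqrt n,A/\sqrt n]$ has information at most $C_0n/A^2$. Apply the inequality to $(\hat\tau-\tau)/\dot\tau_n$, and use (A.2) and the triangle inequality. For small $\eta$ this gives
$$\liminf_n\mathcal R_n(\hat\tau,\delta)\ge\frac{(\dot\tau-C_0\eta)^2}{(1+3\eta)(\mathbb E(\Gamma^2)+C_0\eta)+B\lambda^2+C_0/A^2},$$
without the term $B\lambda^2$ in part (i). Now let $A\to\infty$ and $\eta\to0$. □

A.2. **Proof of Theorem 1(i).** Suppose first that $j=0$. Keep $\pi$ fixed, multiply the covariate density by $1+\theta(\mu_1-\mu_0-\tau)$, and multiply the conditional density of $Y$ by $1+\theta(2t-1)f_t(x)(y-\mu_t)/\sigma_t^2$, where $f_t$ is a polynomial. This shifts $\mu_t$ by a polynomial, so the submodel stays in $\mathcal N_\delta$ for small $\theta$. Signals and replays carry no information about $\theta$. As $f_t$ approaches $\sigma_t^2/\pi_t$ uniformly, the score approaches $\psi(\mu)-\tau$. The information and the derivative of $\tau$ at $\theta=0$ then both approach $V_{\rm eff}$. The van Trees inequality shows that $V_{\rm eff}$ is a lower bound, in both the signal model and the sequential model.

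Now let $j\ge1$. Given $(T,X)=(t,x)$, the variables $L_0,\dots,L_j$ are an invertible triangular transformation of $\ell_0,\dots,\ell_j$. We can thus write
$$\omega_t(S;\pi(x))=\sum_{l=0}^jf_{l,t}(x)L_l$$
with continuous coefficients. Apply Lemma 1(i) with
$$a_0=\mu_1-\mu_0-\tau,\qquad a_1=0,\qquad b_l=(2t-1)f_{l,t}(x)(y-\mu_t(x)).$$
Then $\Gamma=\chi-\tau$, so $\mathbb E(\Gamma^2)=V_j$. Also $\dot\tau={\rm Var}(\mu_1-\mu_0)+\sum_t\mathbb E(\sigma_t^2f_{0,t})$.

By (3.1), $\pi_t\,\mathbb E(\omega_tL(u)|T=t,X)=1+O(|u|^{j+1})$. Comparing coefficients gives $\pi_t\,\mathbb E(\omega_tL_l|T=t,X)=\mathbf 1\{l=0\}$ for $l\le j$. It follows that
$$f_{0,t}=\pi_t\,\mathbb E(\omega_t^2|T=t,X)=1/\pi_t+\pi_tR_{t,j}(\pi).$$
Hence $\dot\tau=V_j$, and $\dot\tau^2/\mathbb E(\Gamma^2)=V_j$. □

A.3. **Proof of Theorem 1(ii).** By assumption, $\beta+(j+1)\alpha>d/2$. All bounds below are uniform in $x$ and over a small ball around $P$.

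*Construction.* Partition $\mathcal X$ into $k=\lceil n^{(1-3\gamma)/d}\rceil^d$ cubes of side $h$, and put $m=\lceil n^{2\gamma}\rceil$. Choose $\gamma>0$ so small that
$$h^{\beta+(j+1)\alpha}=o(n^{-1/2}),\qquad h^{\min\{\alpha,\beta\}}=O(m^{-1/2}),$$
and choose an integer $J\ge1/\gamma$.

Set aside $\lceil n^{1-\gamma/2}\rceil$ pilot units. In each cube, split the first $(J+2)m$ of them into $J+2$ groups of size $m$. The expected number of pilot units per cube is of order $n^{5\gamma/2}$. The probability that some cube has too few is therefore smaller than any power of $1/n$, and on that event we report zero. For the analysis, we complete the groups with additional independent draws. The resulting estimator has bounded fourth moments, so this modification is negligible in mean square. The groups are then independent, within and across cubes.

In each group we fit polynomials of degree $\lceil\max\{\alpha,\beta\}\rceil$ by least squares, in coordinates rescaled to the unit cube. A fit is set to zero if its Gram matrix, divided by $m$, has an eigenvalue below $1/\log n$. One group yields $\hat\mu_0$ and $\hat\mu_1$, from regressions of $Y$ within each treatment arm. The others yield estimates $\tilde\pi,\hat\pi^{(1)},\dots,\hat\pi^{(J)}$, from regressions of $T$. We truncate $\tilde\pi$ to $[\epsilon,1-\epsilon]$.

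For the remaining units, define
$$\hat\omega_t(s,x)=\sum_{l=0}^J\frac{\partial_p^l\omega_t(s;\tilde\pi(x))}{l!}\prod_{i=1}^l\big(\hat\pi^{(i)}(x)-\tilde\pi(x)\big),$$
$$\hat\chi=\hat\mu_1-\hat\mu_0+(2T-1)\,\hat\omega_T(S,X)\,(Y-\hat\mu_T).$$
The estimator $\hat\tau$ is the average of $\hat\chi$ over these units.

*The fits.* The population Gram matrices have eigenvalues bounded away from zero. By Hoeffding's inequality, so do the sample ones, except with probability $Ce^{-m/C}$. On that exceptional event the fits are $O(\log n)$. Otherwise each fit is a weighted sum of bounded responses, with weights of order $1/m$ that depend only on the design and reproduce polynomials. It follows that
$$|\mathbb E\hat\mu_t(x)-\mu_t(x)|\le Ch^\beta,\qquad|\bar\pi(x)-\pi(x)|\le Ch^\alpha,\quad\text{where }\bar\pi(x)=\mathbb E\hat\pi^{(i)}(x).$$
It also follows that the error of every fit at $x$ is $O(m^{-1/2})$ in $L_a$, for every $a<\infty$.

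The derivatives of $\omega_t$ in $p$ have envelopes with moments of all orders. Hence $\hat\omega_t(S,x)-\omega_t(S;\pi(x))$ and $\hat\chi-\chi$ are also $O(m^{-1/2})$ in every $L_a$.

*The conditional bias.* Given the pilot data, the $\hat\chi_i$ are i.i.d. with mean $\tau+\mathcal B$, where
$$\mathcal B=\sum_t(2t-1)\int(\hat\mu_t-\mu_t)\,e_t\,dP_X,\qquad e_t(x)=1-\pi_t(x)\,\mathbb E_{\pi(x)}\hat\omega_t(S,x).$$
By independence of the groups, the mean of $\hat\omega_t(s,x)$ given $\tilde\pi$ is the Taylor polynomial of order $J$ of $\omega_t(s;\cdot)$ around $\tilde\pi(x)$, evaluated at $\bar\pi(x)$. Together with (3.1), this gives
$$|\mathbb Ee_t(x)|\le C\big(h^{(j+1)\alpha}+m^{-(J+1)/2}\big).$$
Since $\hat\mu_t$ and $e_t$ are independent, and $m^{-(J+1)/2}\le1/n$, we obtain $\mathbb E\mathcal B=o(n^{-1/2})$.

Both $\hat\mu_t-\mu_t$ and $e_t$ are $O(m^{-1/2})$ in $L_2$, and the $k$ cubes contribute independently to $\mathcal B$. Hence ${\rm Var}(\mathcal B)\le C/(km^2)=O(n^{-1-\gamma})$.

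Finally, the average of $\hat\chi_i-\chi_i-\mathcal B$ has second moment $O(1/(nm))$, and the pilot is a vanishing fraction of the sample. This proves the expansion. Since $V_j$ is continuous in the distance $D$, it is the attainable bound. □

A.4. **Proof of Corollaries 1 and 2.** Assumption 2 holds in both cases. The $l$th entry of $w_t(p)$ has absolute value $l!/p_t^{l+1}$.

For replays $S^{(1)},\dots,S^{(K)}$, the variable $\ell_l/l!$ is the $l$th elementary symmetric polynomial in the independent centered variables $(S^{(i)}-p)/(p_0p_1)$. For $j\le K$, the matrix $M_j$ is thus diagonal with entries $(l!)^2\binom Kl(p_0p_1)^{-l}$. For the Gaussian signal, $\varsigma^l\ell_l$ is the $l$th Hermite polynomial in $(S-p)/\varsigma$, and $M_j$ is diagonal with entries $l!\,\varsigma^{-2l}$. This gives the two formulas.

If $j>K$, apply Lemma 1(i) with $K+1$ in place of $j$, $a_0=a_1=0$, and $b_l=t\,(y-\mu_1)(-\pi)^l$. Here $L(u)$ is a polynomial of degree $K+1$ with the factor $1+uW$, which vanishes at $u=-\pi$ if $T=1$. Thus $\Gamma=T(Y-\mu_1)L(-\pi)=0$, while $\dot\tau=\mathbb E(\sigma_1^2)>0$. □

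A.5. **Proof of Theorem 2.** Given $U$ and the unit's data, $G$ has mean $U/\pi_T$ and variance $U(1-\pi_T)/\pi_T^2$. For a triple $a=(c,p,\kappa)$, the variance of $\tilde\psi$ and the expected number of replays per unit are therefore
$$\mathcal V(a)={\rm Var}(\psi(c))+\sum_t\mathbb E\left(\frac{(Y(t)-c_t)^2}{\kappa(t,X,Y(t))}\Big(o_t^2+\pi_t\Big(\frac1{\pi_t}-\frac1{p_t}\Big)^2\Big)\right),$$
$$\mathcal C(a)=\sum_t\mathbb E\,\kappa(t,X,Y(t)).$$

Take any bounded $c$, any $\eta>0$ and any $B'\in(0,B)$. Let $p=\pi$, and let $\kappa$ be proportional to $o_t(|y-c_t|+\eta)$, scaled so that $\mathcal C(a)=B'$. Then
$$\mathcal V(a)\le{\rm Var}(\psi(c))+(\Lambda(c)+C\eta)^2/B'.$$

Fix a sequence $a^1,a^2,\dots$ that is dense, in the supremum norm, in the set of continuous triples with $p\in[\epsilon,1-\epsilon]$ and $\kappa>0$. Let $a^1$ have $\kappa\equiv B/2$, so that $\mathcal C(a^1)=B$ for all $P$. A bounded measurable function is an almost sure limit of continuous functions with the same upper and lower bounds. Dominated convergence thus gives, at every $P$,
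$$\inf\{\mathcal V(a^l):\mathcal C(a^l)<B\}\le V(B).\tag{A.4}$$

For each $a^l$, the fourth moments of $\tilde\psi$ and $G$ are bounded uniformly in $P$. Let $J_n\to\infty$ so slowly that $J_n$, and these bounds for $l\le J_n$, are at most $\log n$ for large $n$.

The procedure is as follows. Run each of $a^1,\dots,a^{J_n}$ on the first $\lfloor\sqrt n\rfloor$ units, and estimate $\mathcal V$ and $\mathcal C$ by sample moments. Among $a^1$ and the triples with estimated cost at most $B$, select one with the smallest estimated variance. Let $\hat\tau$ be the average of the corresponding $\tilde\psi_i$ over the remaining units.

Given the pilot, the summands are i.i.d. with mean $\tau$, which proves (i). Their variance is at least $V_{\rm eff}$, and their fourth moment is at most $\log n$. The Berry–Esseen theorem and Chebyshev's inequality then give (iii).

By Chebyshev's inequality, all pilot estimates are within $n^{-1/8}$ of their targets, except with probability $O(n^{-1/5})$. The pilot uses $o(n)$ replays in expectation, and $\mathcal V(a^l)$ and $\mathcal C(a^l)$ are $O(\log n)$ for $l\le J_n$. Hence the procedure has budget $B$. Moreover, for each fixed $l$ and $B'<B$,
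$$n{\rm Var}(\hat\tau)\le\mathcal V(a^l)+o(1)\quad\text{uniformly over }\{P:\mathcal C(a^l)\le B'\}.\tag{A.5}$$
Together with (A.4), this proves (ii). □

A.6. **Proof of Theorem 3.** If $\alpha+\beta>d/2$, the lower bound was shown in Section A.2. It is attained by the estimator of Section A.3, which uses no signal when $j=0$.

Let $\alpha+\beta<d/2$. For fixed $l$, both $\mathcal V(a^l)$ and $\mathcal C(a^l)$ are continuous in the distance $D$. By (A.4) and (A.5), the procedure of Theorem 2 therefore satisfies $\lim_{\delta\to0}\limsup_n\mathcal R_n(\hat\tau,\delta)\le V(B)$. It remains to show that $V(B)$ is a lower bound.

Fix $\eta\in(0,1)$ and put $\varrho(e)=\sqrt{e^2+\eta^2}$. Define $\Lambda_\eta\ge\Lambda$ like $\Lambda$, with $\varrho$ in place of the absolute value. For $\lambda>0$ and each $x$, let $c^\lambda(x)\in\mathbb R^2$ minimize
$$\frac{\Delta_c(x)^2}{v(x)}+2\lambda\sum_to_t(x)\,\mathbb E\big(\varrho(Y-c_t)\,|\,T=t,X=x\big).$$
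This criterion is jointly continuous, strictly convex in $c$, and coercive locally uniformly in $(x,\lambda)$. The minimizer is thus unique and continuous in $(x,\lambda)$.

Comparison with $c=\mu$ shows that $\Lambda_\eta(c^\lambda)\le\Lambda_\eta(\mu)$, and clearly $\Lambda_\eta(c^\lambda)\ge2\eta$. By the intermediate value theorem, there is a $\lambda$ with $B\lambda=\Lambda_\eta(c^\lambda)$. It is bounded uniformly in $\eta$. Fix this $\lambda$, write $c=c^\lambda$, and put
$$g(t,x,y)=\lambda\sqrt{v(x)}\,\varrho'(y-c_t(x)).$$
Since $\pi_to_t=\sqrt v$, the first-order conditions state that $\mathbb E(g|T=t,X=x)=\Delta_c(x)$ for both values of $t$. In particular, $|g|$ and $|\Delta_c|$ are at most $\lambda\sqrt v$.

We apply Lemma 1(ii) with
$$a_0=\mu_1-\mu_0-\tau,\qquad a_1=-\Delta_c,\qquad b_1=\Delta_c-g,\qquad b_0=W(Y-\mu_T)-Wb_1 .$$
Then $\Gamma=\psi(\mu)-\tau-W\Delta_c=\psi(c)-\tau$. The denominator in the lemma is
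$$I={\rm Var}(\psi(c))+B\lambda^2={\rm Var}(\psi(c))+\Lambda_\eta(c)^2/B\ge V(B).$$

For the numerator, use $\mathbb E(W^2(c_T-\mu_T)|X)=\Delta_c/v$ and $e\varrho'(e)\ge\varrho(e)-\eta$ to obtain
$$\begin{aligned}\dot\tau&=V_{\rm eff}+\mathbb E\big(W^2g\,(Y-\mu_T)\big)\\&=V_{\rm eff}+\mathbb E(\Delta_c^2/v)+\mathbb E\big(W^2g\,(Y-c_T)\big)\\&\ge{\rm Var}(\psi(c))+\lambda\Lambda_\eta(c)-C\eta\;=\;I-C\eta ,\end{aligned}$$
where $C$ does not depend on $\eta$. For small $\eta$ we thus have $\dot\tau>0$, and
$$\dot\tau^2/I\ge2\dot\tau-I\ge V(B)-2C\eta .$$
Letting $\eta\to0$ completes the proof. □

A.7. **Proof of Corollary 3.** Consider the sequential case. For rational $u$ and $B'>B$, and an integer $n_0$, let $\mathcal F$ be the set of $P\in\mathcal P$ such that
$$n\,\mathbb E_P(\hat\tau-\tau_P)^2\le u\quad\text{and}\quad\mathbb E_P(N)\le B'n\qquad\text{for all }n\ge n_0 .$$
Convergence in $D$ implies almost everywhere convergence of the density of the sample and of any finite sequence of replays. By Fatou's lemma, $\mathcal F$ is closed. By Theorem 3, $V(B')\le u$ at each interior point of $\mathcal F$.

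Suppose that the strict inequality of the corollary holds at $P$. Since $V(B')\ge(B/B')V(B)$, we can choose $(u,B',n_0)$ such that $P\in\mathcal F$ and $u<V(B')$. Then $P$ lies on the boundary of $\mathcal F$. There are countably many such boundaries, and each is nowhere dense. The signal case is the same, without the budget constraint and with Theorem 1(i) in place of Theorem 3.

Sufficiently small closed balls in $(\mathcal P,D)$ are complete. Indeed, along a Cauchy sequence the log densities converge uniformly, $\pi$ and $\mu_t$ converge in their Hölder norms, and the limit satisfies Assumption 1. Baire's theorem then gives the last claim. □
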